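\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{prop}{Proposition}[section]
\newtheorem{remark}{Remark}[section]
\newtheorem{MF}{Model Feature}[section]
\numberwithin{equation}{section}
\newcommand{\eps}{\varepsilon}
\newcommand{\E}{\mathbb E}
\newcommand{\R}{\mathbb R}
\newcommand{\St}{\mathcal S}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\im}{\operatorname{Im}}

\title{\bf Order Determination for Spiked Models under Adversarial Contamination: the Sharp Bound}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study order determination when the dimension is proportional to the sample size $n$ and an adversary, having seen the sample, replaces a fraction $\eps$ of the observations. We apply the valley-cliff criterion of Zeng and Zhu to compensated eigenvalues, which restore the energy missing from the tails of the eigenvectors near the spectral edge. For rotation-invariant data the new criterion is consistent against all such contaminations at once. It allows $o(n)$ spikes, with no upper bound on their sizes, and needs no knowledge of the scale or the limiting spectrum. For Gaussian spiked population models and spiked Fisher matrices we prove that the identifiability bound moves from the phase transition point $U$ to
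\[
U+(1+o(1))\sqrt{2U(U-1)\,\eps\log(1/\eps)},\qquad \eps\to0 .
\]
The constant is exact: the criterion attains it, and no estimator (of the whitened sample, in the Fisher case) can lower it.
\end{abstract}

\section{Introduction}

Many methods of dimension reduction begin by counting the eigenvalues of a large matrix that carry signal. The standard example is the spiked population model of Johnstone (2001). Its covariance matrix has eigenvalues $\lambda_1\ge\dots\ge\lambda_q>\sigma^2=\dots=\sigma^2$, and the order $q$ is to be estimated from $n$ observations in $\R^p$. When $p/n\to c\in(0,\infty)$, a spike produces an outlying sample eigenvalue exactly when $\lambda_i/\sigma^2$ exceeds $U=1+\sqrt c$ (Baik et al., 2005; Baik and Silverstein, 2006). Spiked Fisher matrices behave in the same way, with another value of $U$ (Wang and Yao, 2017).

Several criteria are available in this regime. Passemier and Yao (2014) threshold the differences of consecutive eigenvalues. Zeng and Zhu (2019) introduced the valley-cliff estimator (VACLE), based on ridge ratios of these differences. Their main result, Theorem~2.1 there, gives consistency for fixed $q$ whenever the $q$-th sample eigenvalue stays away from the edge and the next ones approach it faster than the ridge. Diverging orders were treated by Cai et al.\ (2020), Hu et al.\ (2020) and Zeng and Zhu (2023), and unknown bulk spectra by Ke et al.\ (2023) and Ding et al.\ (2026).

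All these results assume that every observation follows the model, and a single replaced observation can create an outlying eigenvalue. Robust principal component analysis tolerates a fixed fraction of replacements (Xu et al., 2013; Jambulapati et al., 2020), and Cen et al.\ (2026) estimate the number of factors in the presence of anomalies. These works do not address spikes near $U$. The closest work is that of Ding et al.\ (2023) on block models and $\mathbb Z_2$ synchronization. They show that any positive margin above the spectral threshold permits some positive fraction of corrupted nodes, but do not determine the best fraction.

In this paper we extend the consistency theorem of Zeng and Zhu to contaminated samples and find the exact leading-order cost of contamination. The result has four features. First, consistency holds simultaneously for all replacements of $\eps n$ observations. Second, $q$ may be any $o(n)$, the spikes may be equal or unbounded, and no rate of convergence to the edge is assumed. Third, the criterion uses neither the scale nor the limiting spectrum. Fourth, the required separation is optimal, constant included. Plain trimming needs an eigenvalue gap twice as large.

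There is a price. We assume rotation invariance across observations, which holds for Gaussian data, and the criterion involves a search over subsets. The result is therefore about identifiability, not fast computation.

Section~2 constructs the criterion and states its consistency. Section~3 applies it to two models, Section~4 states the optimality, and Section~5 concludes. All proofs are in the supplementary materials.

\section{Criterion construction and properties}

Let $X$ be the $p\times n$ matrix of clean observations, and let $\hat\lambda_1\ge\dots\ge\hat\lambda_n$ be the eigenvalues of $W=X^\top X/n$. Fix a small $\eps>0$ and put
\[
m=\lfloor\eps n\rfloor,\qquad l=\log(1/\eps).
\]
Let $d_H(X,X')$ be the number of columns in which $X$ and $X'$ differ. An estimator $\hat q$ is called \emph{$\eps$-robustly consistent} if, as $n\to\infty$,
\begin{equation}\label{rob}
\mathbb P\{\hat q(X')=q\text{ for every }X'\text{ with }d_H(X,X')\le m\}\to1 .
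\end{equation}

\subsection{Motivation}

This subsection is informal and is not used in the proofs. Two samples can be contaminated into the same one when they share $n-2m$ columns. We must therefore read $q$ from any $n-2m$ clean columns.

Let $v$ be a unit eigenvector of $W$ whose eigenvalue lies just above the edge. Deleting the columns in a set $J$ lowers that eigenvalue by about $\kappa\|v_J\|^2$, with $\kappa$ given in \eqref{kappa}. The coordinates of $\sqrt n\,v$ resemble a normal sample, so $\|v_J\|^2$ can be as large as $4\eps l$ when $|J|=2m$.

Deleting the largest coordinates, however, leaves a trace. Only about $n\eps^{3/2}$ eigenvalues lie within $\eps$ of the edge, so all vectors in the corresponding eigenspace have nearly normal coordinates. The energy missing from their largest $\sqrt\eps\,n$ coordinates can then be measured and added back. The adversary can use only coordinates with $nv_i^2\lesssim l$ without being noticed, and $4\eps l$ becomes $2\eps l$.

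\subsection{Compensated valley-cliff criterion and estimation consistency}

Choose a search bound $L\ge3$ with $L=o(n)$, and set
\[
h=\eps l^2,\qquad k=\lceil n\sqrt\eps\,l^{-5}\rceil,\qquad c_\eps=\eps\log l .
\]
For $v\in\R^n$ let $N(v)^2$ be the sum of the $k$ largest $v_i^2$. Then $N$ is a norm and $N(v)\le\|v\|$. Let $N_0$ be the mean of $N$ on the unit sphere.

For $I\subset\{1,\dots,n\}$ with $|I|=n-2m$, let $\lambda_1(I)\ge\lambda_2(I)\ge\cdots$ be the eigenvalues of the principal submatrix $W_{II}$. We regard $\R^I$ as a subspace of $\R^n$. Define
\[
\hat b=\lambda_L(I),\qquad
\hat\kappa=\Big|\frac1n\tr\{W_{II}-\hat b(1+\mathrm i\sqrt\eps)\}^{-1}\Big|^{-1}.
\]
Let $j_0$ be the number of eigenvalues of $W_{II}$ above $\hat b(1+h)$. Let $\mathcal N$ be the span of its eigenvectors with eigenvalues in $[\hat b(1-h),\hat b(1+h)]$. For unit $v\in\mathcal N$ put
\[
\Phi(v)=v^\top Wv+\hat\kappa\,\{N_0^2-N(v)^2\}_+ .
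\]
The \emph{compensated eigenvalues} are $\lambda_j^*(I)=\lambda_j(I)$ for $j\le j_0$, and
\[
\lambda_j^*(I)=\max_{\substack{E\subset\mathcal N\\ \dim E=j-j_0}}\ \min_{v\in E,\ \|v\|=1}\Phi(v),\qquad j_0<j\le L .
\]
If $\hat b=0$ we set them all to zero. They depend only on the columns in $I$.

From the observed, possibly contaminated, sample we compute
\begin{equation}\label{minmax}
\tilde\lambda_j=\min_{|I'|=n-m}\ \max_{I\subset I',\ |I|=n-2m}\lambda_j^*(I),\qquad
\tilde\delta_j=|\tilde\lambda_j-\tilde\lambda_{j+1}|/\tilde\lambda_L .
\end{equation}
For a fixed $\tau\in(0,1)$, the compensated valley-cliff estimator is
\[
\hat q^{\,C}=\max\Big\{1\le j\le L-2:\ \frac{\tilde\delta_{j+1}+c_\eps}{\tilde\delta_j+c_\eps}\le\tau\Big\}.
\]
It is zero if the set is empty or $\tilde\lambda_L=0$. This last step is the rule of Zeng and Zhu (2019). The search in \eqref{minmax} for a large subset whose large subsets all behave well follows Steinhardt et al.\ (2018) and Ding et al.\ (2023).

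\begin{MF}\label{MF}
There are $\sigma^2>0$ and $0\le q\le L-2$, both possibly depending on $n$, a fixed probability measure $\mu$ whose support has right endpoint $b>0$, and a constant $d>b$, such that:

(A1) $\hat\lambda_{q+1}/\sigma^2\le b+o_P(1)$, and $\hat\lambda_q/\sigma^2\ge d-o_P(1)$ when $q\ge1$;

(A2) the empirical spectral distribution of $W/\sigma^2$ converges weakly in probability to $\mu$, and $\mu([b-t,b])=O(t^{3/2})$ as $t\downarrow0$;

(A3) $O^\top WO$ has the same law as $W$ for every orthogonal matrix $O$.
\end{MF}

Write $\St(z)=\int(x-z)^{-1}\mu(dx)$ and
\begin{equation}\label{kappa}
\kappa=-1/\St(b)\in(0,\infty).
\end{equation}

\begin{theorem}\label{main}
There are $C_0,\eps_0>0$, depending only on $\mu$ and $\tau$, with the following property. If Model Feature~\ref{MF} holds, $0<\eps<\eps_0$, and
\begin{equation}\label{gap}
d-b\ \ge\ 2\kappa\,\eps\log(1/\eps)+C_0\,\eps\log\log(1/\eps),
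\end{equation}
then $\hat q^{\,C}$ is $\eps$-robustly consistent.
\end{theorem}

\begin{remark}
Every $d>b$ satisfies \eqref{gap} for small $\eps$. The separation that Zeng and Zhu (2019) require for clean data thus already protects against a positive fraction of replacements.
\end{remark}

Without compensation, the constant $2$ in \eqref{gap} cannot be reached.

\begin{prop}\label{trim}
Let Model Feature~\ref{MF} hold with $q=1$, $\sigma^2=1$ and $\hat\lambda_1\to d$ in probability. There are numbers $\beta_\eps\sim4\eps\log(1/\eps)$ such that $d-b<\kappa\beta_\eps$ implies
\[
\min_{|I|=n-2m}\lambda_1(I)\le b+o_P(1).
\]
\end{prop}

In that range an adversary can set $m$ columns to zero so that trimming $m$ more, to minimize the largest eigenvalue, erases the outlier.

\section{Applications to two models}

Throughout, $p/n\to c\in(0,\infty)$.

\medskip
\textbf{Spiked population models}\quad The columns of $X$ are independent $N(0,\Sigma)$, and $\Sigma$ has eigenvalues
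\begin{equation}\label{spec}
\lambda_1\ge\dots\ge\lambda_q>\sigma^2=\dots=\sigma^2 .
\end{equation}
For this model we put $y=0$ in the formulas below.

\medskip
\textbf{Large-dimensional spiked Fisher matrices}\quad Let $x_1,\dots,x_n$ be independent $N(0,\Sigma_1)$. Let $\mathbf S_2$ be the uncentred sample covariance matrix of an independent reference sample of size $T$ from $N(0,\Sigma_2)$, where $p/T\to y\in(0,1)$. The matrix $\Sigma_2$ is unknown, and $\Sigma=\Sigma_2^{-1/2}\Sigma_1\Sigma_2^{-1/2}$ has the eigenvalues \eqref{spec}. We take the whitened sample
\[
X=\mathbf S_2^{-1/2}(x_1,\dots,x_n),
\]
so that $W$ has the same nonzero eigenvalues as the Fisher matrix. The adversary replaces some of the $x_i$, and the reference sample is clean.

\medskip
For both models put $r=\sqrt{c+y-cy}$ and
\[
U=\frac{1+r}{1-y},\qquad b=U^2,\qquad b_-=\Big(\frac{1-r}{1-y}\Big)^2,\qquad
\varphi(\lambda)=\frac{\lambda(\lambda-1+c)}{(1-y)\lambda-1}.
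\]
Let $\mu$ have an atom of mass $(1-c)_+$ at zero and the density
\begin{equation}\label{dens}
\frac{c(1-y)\sqrt{(b-x)(x-b_-)}}{2\pi x(c+xy)},\qquad b_-<x<b .
\end{equation}
Let $\mathcal M_n(\lambda)$ be the set of parameters for which $q=0$, or $1\le q\le L-2$ and $\lambda_q\ge\lambda\sigma^2$.

\begin{theorem}\label{appl}
Let $\lambda>U$. In either model, every sequence of parameters in $\mathcal M_n(\lambda)$ satisfies Model Feature~\ref{MF} with this $\mu$ and $d=\varphi(\lambda)$. Moreover,
\begin{equation}\label{conv}
d-b=\frac{(\lambda-U)^2}{(1-y)\lambda-1},\qquad \kappa=\frac{U(U-1)}{(1-y)U-1}.
\end{equation}
\end{theorem}

\section{Optimality of the bound}

An estimator is now any Borel function of the observed $p\times n$ matrix. In the population model this is no restriction. In the Fisher model it includes every estimator that is invariant under a common nonsingular linear transformation of the two samples.

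Let $U_\eps$ be the infimum of those $\lambda>1$ for which some sequence of estimators satisfies \eqref{rob} uniformly on $\mathcal M_n(\lambda)$. Put
\[
\Delta_\eps=\sqrt{2U(U-1)\,\eps\log(1/\eps)} .
\]

\begin{theorem}\label{opt}
In both models, $U_\eps=U+(1+o(1))\Delta_\eps$ as $\eps\to0$. More precisely, for each $\gamma\in(0,1)$ and all sufficiently small $\eps$:

(i) $\hat q^{\,C}$ satisfies \eqref{rob} uniformly on $\mathcal M_n(U+(1+\gamma)\Delta_\eps)$.

(ii) For any sequence of estimators, the infimum over $\mathcal M_n(U+(1-\gamma)\Delta_\eps)$ of the probability in \eqref{rob} tends to zero. This remains true if it is known that $\sigma^2=1$ and $q\le1$.
\end{theorem}

\begin{remark}
Equivalently, when all spikes are at least $\sigma^2(U+\delta)$, the largest tolerable fraction of replacements is asymptotic to $\delta^2/\{4U(U-1)\log(1/\delta)\}$ as $\delta\downarrow0$. To leading order, counting $o(n)$ spikes with unknown scale is no harder than detecting one spike with known scale.
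\end{remark}

\section{Concluding remarks}

The valley-cliff criterion, applied to compensated eigenvalues, attains the identifiability bound under contamination with the exact leading constant. The limit $n\to\infty$ is taken first, and the tuning constants were chosen for the proofs, not for finite samples. We have not found $U_\eps$ exactly for fixed $\eps$, or a polynomial-time estimator attaining the constant. Non-Gaussian independent entries, contaminated reference samples and auto-covariance matrices are not covered.

\newpage
\setcounter{equation}{0}
\renewcommand{\theequation}{S.\arabic{equation}}
\begin{center}{\bf\large Supplementary Materials}\end{center}

In all proofs $\eps$ is small and fixed while $n\to\infty$, and ``w.h.p.'' means with probability tending to one. Constants $C,c'>0$ and those in $O(\cdot)$ depend on neither $n$ nor $\eps$. Matrix norms are operator norms unless marked otherwise, and $n_+(M)$ is the number of positive eigenvalues of $M$.

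We use Bernstein's inequality, the bounded differences inequality, and concentration of Lipschitz functions on Gaussian space and on spheres (Vershynin, 2018, Chapters 2 and 5). We also use the following facts.

\smallskip
(F1) Inertia is additive over an invertible block and its Schur complement. In particular, let $a$ be a unit vector and $x$ not an eigenvalue of $W$. The compression of $W$ to $a^\perp$ has $n_+(W-x)-1$ eigenvalues above $x$ if $a^\top(W-x)^{-1}a>0$, and $n_+(W-x)$ if this quantity is negative.

(F2) Let $(Z_x)$ be indexed by a set $\mathcal K$ of unit vectors, with increments of sub-Gaussian norm at most $K\|x-x'\|$. With probability at least $1-2e^{-u^2}$,
\[
\sup_{x,x'\in\mathcal K}|Z_x-Z_{x'}|\le CK\{w(\mathcal K)+u\},
\]
where $w$ is the Gaussian width. This is Talagrand's comparison theorem (Vershynin, 2018, Theorems 8.5.5 and 8.6.1).

(F3) In both models of Section 3, with $q=0$ and $\sigma^2=1$, the spectral distribution of $W$ converges to the measure $\mu$ given there. The nonzero eigenvalues lie in $[b_--o_P(1),b+o_P(1)]$, and
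\begin{equation}\label{MP}
z=-\frac1{\St(z)}+c\int\frac{F_y(dt)}{t+\St(z)} .
\end{equation}
Here $F_y$ is the Mar\v cenko--Pastur law with ratio $y$, and $F_0=\delta_1$ (Wachter, 1980; Silverstein, 1995; Bai and Silverstein, 1998).

(F4) With $\sigma^2=1$ and a single fixed spike $\lambda>U$, $\hat\lambda_1\to\varphi(\lambda)$ in probability (Baik and Silverstein, 2006; Wang and Yao, 2017).

\bigskip
\noindent{\bf Proof of Theorem~\ref{main}.}
The estimator is scale invariant, so we rescale to $\sigma^2=1$ and $b=1$. All matrices refer to the clean sample. By (A3) we may take the eigenvector matrix $V$ of $W$ to be Haar distributed and independent of the eigenvalues. Put
\[
A=W-1,\qquad G(t)=(A-\mathrm it)^{-1},\qquad \mathcal T=\{h,2h,4h,\dots,t_1\},
\]
where $\sqrt h\le t_1<2\sqrt h$. The letter $I$ denotes a set of size $n-2m$, and $J$ its complement. A vector is \emph{sparse} if it has at most $2m$ nonzero entries.

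\medskip
\emph{Step 1: estimates uniform in $I$.}
The edge bound in (A2) gives
\[
\int\frac{\mu(dx)}{(1-x)^2+t^2}\le Ct^{-1/2},\qquad
|\St(z)+\kappa^{-1}|\le C|z-1|^{1/2}\quad\text{if }\im z\ge|\operatorname{Re}z-1| .
\]
The set $\mathcal T$ is finite. Hence w.h.p., for every $t\in\mathcal T$, the matrix $A$ has at most $Cnt^{3/2}$ eigenvalues in $[-t,t]$, and
\[
n^{-1}\tr(A^2+t^2)^{-1}\le Ct^{-1/2},\qquad |n^{-1}\tr G(t)+\kappa^{-1}|\le C\sqrt t .
\]
We condition on eigenvalues with these properties.

For a fixed unit vector $a$, write $V^\top a$ as a normalized Gaussian vector. Bernstein's inequality gives, for $0<u\le1/16$,
\[
|a^\top G(t)a-n^{-1}\tr G(t)|\le C(\sqrt u\,t^{-1/4}+u/t)
\]
with probability at least $1-Ce^{-nu}$. The unit spheres of all the spaces $\R^J$ have $1/4$-nets of total size at most $\binom n{2m}9^{2m}\le e^{Cn\eps l}$. Take $u$ to be a large multiple of $\eps l$. Then w.h.p., for all $J$ and all $t\in\mathcal T$,
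\begin{equation}\label{rip}
\|G(t)_{JJ}+\kappa^{-1}\|\le C(\sqrt t+\eps l/t).
\end{equation}
Taking imaginary parts, every sparse $a$ satisfies
\begin{equation}\label{rip2}
a^\top(A^2+t^2)^{-1}a\le C(t^{-1/2}+\eps l/t^2)\|a\|^2 .
\end{equation}

Next we locate $\hat b$. Fix $0<\eta<\mu((1-\eps,1])$ and let $P$ project on the top $\lceil\eta n\rceil$ eigenvectors of $W$. W.h.p.\ $W\succeq(1-\eps)P$ and all $P_{ii}\le2\eta$. Then $\tr P_{JJ}\le4\eta\eps n$, so at most $\eta n/2$ eigenvalues of $P_{JJ}$ exceed $8\eps$. Consequently at least $\eta n/2$ eigenvalues of $P_{II}$ are $1-8\eps$ or more. Since $q<L=o(n)$, interlacing and (A1) now give $1-9\eps\le\hat b\le1+\eps$ for all $I$.

By interlacing, deleting $2m$ indices changes $n^{-1}\tr(W-z)^{-1}$ by at most $C\eps/\im z$. This normalized trace converges to $\St(z)$ locally uniformly in the upper half-plane. Thus w.h.p., for all $I$,
\begin{equation}\label{hats}
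\hat b=1+O(\eps),\qquad \hat\kappa=\kappa+O(\eps^{1/4}).
\end{equation}

We also record an elementary inequality. If $[-3t/4,3t/4]\subset\mathcal W\subset[-2t,2t]$ and $|x|\le t/2$, then for all real $s$,
\begin{equation}\label{elem}
\Big|\frac{\mathbf 1\{s\notin\mathcal W\}}{s-x}-\frac s{s^2+t^2}\Big|\le\frac{6t}{s^2+t^2}.
\end{equation}
For $s\in\mathcal W$ this is immediate. Otherwise the difference equals $(t^2+sx)/\{(s-x)(s^2+t^2)\}$, and $|s-x|\ge|s|/3$.

\medskip
\emph{Step 2: reduction to $\mathcal N$.}
Invert \eqref{rip} at $t=h$ and use Schur's formula:
\[
A_{JJ}-\mathrm ih-A_{JI}(A_{II}-\mathrm ih)^{-1}A_{IJ}=-\kappa+O(1/l).
\]
The real and imaginary parts give
\begin{equation}\label{reim}
A_{JJ}-A_{JI}\frac{A_{II}}{A_{II}^2+h^2}A_{IJ}=-\kappa+O(1/l),\qquad
A_{JI}\frac{h}{A_{II}^2+h^2}A_{IJ}=O(1/l).
\end{equation}
By \eqref{hats}, $\mathcal N$ is the spectral subspace of $A_{II}$ for an interval $\mathcal W$ as in \eqref{elem} with $t=h$. The second bound in \eqref{reim} therefore yields
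\begin{equation}\label{asize}
\|A_{JI}v\|^2\le Ch/l=C\eps l\le h\qquad\text{for unit }v\in\mathcal N .
\end{equation}

Let $|x|\le h/2$. In $A-x$, eliminate the block $\R^I\ominus\mathcal N$, which has $j_0$ positive eigenvalues and is not coupled to $\mathcal N$. This changes only the $J$ block. By \eqref{elem} and \eqref{reim} that block becomes $-\kappa+O(1/l)$, which is negative definite. Eliminate it as well. By (F1) and \eqref{asize},
\begin{equation}\label{inertia}
n_+(A-x)=j_0+n_+\{Q-1-x+O(\eps)\},
\end{equation}
where $Q$ is the symmetric operator on $\mathcal N$ with
\[
v^\top Qv=v^\top Wv+\kappa^{-1}\|A_{JI}v\|^2 .
\]

Put $t_0=\min(d-1,h/2)$, and let $Q_1\ge Q_2\ge\cdots$ be the eigenvalues of $Q$. Use (A1) in \eqref{inertia} with $x=\eps$ and with $x=t_0-\eps$. W.h.p., for all $I$,
\begin{equation}\label{Qeig}
j_0\le q,\qquad Q_{q-j_0+1}\le1+C\eps,\qquad Q_{q-j_0}\ge1+t_0-C\eps\ \ \text{if }j_0<q .
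\end{equation}
The term $\|A_{JI}v\|^2$ cannot be computed from the columns in $I$. The next steps compare it with the compensation in $\Phi$.

\medskip
\emph{Step 3: structure of the vectors in $\mathcal N$.}
For unit $v\in\mathcal N$ put
\[
a=A_{JI}v\in\R^J,\qquad \bar v=v+a/\kappa .
\]
Then $Av=a+A_{II}v$, where $A_{II}v\in\mathcal N$ has norm at most $2h$. Let $P_t=\mathbf 1\{|A|>t\}$, and let $\theta(t)$ be the maximum of $\|P_tv\|$ over unit $v\in\mathcal N$. We have
\begin{equation}\label{far}
P_tv=A^{-1}P_ta+A^{-1}P_tA_{II}v ,
\end{equation}
and the last term has norm at most $2h\theta(t)/t$. For $t\ge4h$ it can be absorbed into the left side. By \eqref{rip2} and \eqref{asize},
\begin{equation}\label{theta}
\theta(t)\le\bar\theta(t):=C(\sqrt h\,t^{-1/4}+h/t),\qquad t\in\mathcal T .
\end{equation}
For $t<4h$ this bound is trivial.

Put $\Pi=1-P_{t_1}$ and $R=A^{-1}P_{t_1}$. Since $\theta(t_1)\le Ch^{3/8}$, we have $\|\Pi v\|=1-O(h^{3/4})$. Let $\mathcal K$ be the set of unit vectors $x$ with $P_{t_1}Vx=0$ and $\|P_tVx\|\le2\bar\theta(t)$ for all $t\in\mathcal T$. This set depends only on the eigenvalues. By \eqref{far} and \eqref{theta},
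\begin{equation}\label{decomp}
\bar v=Vx+Ra+a/\kappa+O(h^{3/4})\qquad\text{for some }x\in\mathcal K .
\end{equation}
The set $\mathcal K$ lies in a space of dimension at most $Cnh^{3/4}$. Splitting the coordinates into the dyadic shells given by $\mathcal T$,
\begin{equation}\label{width}
w(\mathcal K)\le C\sqrt n\Big\{h^{3/4}+\sum_{t\in\mathcal T}t^{3/4}\bar\theta(t)\Big\}\le C\sqrt n\,h^{3/4}.
\end{equation}

Now let $a$ be any sparse vector with $\|a\|^2\le h$. At $t=t_1$, the bounds \eqref{rip}, \eqref{rip2} and \eqref{elem} give
\[
\|\Pi a\|\le Ch^{3/8}\|a\|,\qquad \|Ra\|\le\rho:=Ch^{3/8},\qquad
a^\top Ra=-\{\kappa^{-1}+O(h^{1/4})\}\|a\|^2 .
\]
Let $\xi(a)$ be the projection of $Ra$ on $E_a=(\operatorname{range}\Pi+\R a)^\perp$. The remaining part of $Ra$ is its projection on the line through $a-\Pi a$. Hence
\begin{equation}\label{xi}
Ra+a/\kappa=\xi(a)+O(h^{3/4}),\qquad \|\xi(a)\|\le\rho .
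\end{equation}

\medskip
\emph{Step 4: the tail norm of $\bar v$.}
We show that w.h.p., for all $I$ and all unit $v\in\mathcal N$,
\begin{equation}\label{tail}
|N(\bar v)-N_0|\le Ch^{3/4}\sqrt l .
\end{equation}
Let $g\sim N(0,\mathbf I_n/n)$ and $F(w)=\E N(w+2\rho g)$. Both $N$ and $F$ are $1$-Lipschitz. By rotation invariance the mean of $F$ on the unit sphere is at most $N_0(1+4\rho^2)^{1/2}\le N_0+Ch^{3/4}$.

We first use an argument of Schechtman (2006). Let $x,x'$ be unit vectors. Given $V(x+x')$, the vector $V(x-x')$ is uniform on a sphere of radius $\|x-x'\|$, and $F(Vx)-F(Vx')$ is an odd Lipschitz function of it. This increment thus has sub-Gaussian norm at most $C\|x-x'\|/\sqrt n$, and the same holds for $N$. Apply (F2), \eqref{width}, and concentration at one point of $\mathcal K$. W.h.p.,
\begin{equation}\label{near}
N(Vx)\ge N_0-Ch^{3/4},\qquad F(Vx)\le N_0+Ch^{3/4}\qquad\text{for all }x\in\mathcal K .
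\end{equation}

Fix $x\in\mathcal K$ and a sparse $a$. Condition also on the eigenvectors spanning the range of $\Pi$, which determine $w=Vx$. The law of $R$ is then invariant under rotations of $E_a$. Given its length, $\xi(a)$ is therefore uniform on a sphere in $E_a$, and $\dim E_a\ge n/2$.

If this length is at most $\rho$, the conditional mean of $N(w+\xi(a))$ lies in $[N(w),F(w)]$. The lower bound is Jensen's inequality. For the upper bound, let $e$ be the direction of the projection of $g$ on $E_a$. Then $\E(g\mid e)=\alpha e$ for a constant $\alpha\ge1/2$. Apply Jensen's inequality again, and note that $s\mapsto\E N(w+sg)$ is even and convex, hence nondecreasing for $s\ge0$. Spherical concentration now gives
\[
\mathbb P\big\{\|\xi(a)\|\le\rho,\ N(w+\xi(a))\notin[N(w)-u,F(w)+u]\big\}\le2\exp(-c'nu^2/\rho^2).
\]

Take $h^2$-nets of $\mathcal K$ and of the sparse vectors of norm at most $\sqrt h$. The number of pairs of net points is at most $\exp(Cnh^{3/4}l)$. A union bound over these pairs succeeds when $u$ is a large multiple of $h^{3/4}\sqrt l$. Since $\|R\|\le h^{-1/2}$, the pair $(x,a)$ in \eqref{decomp} may be replaced by a pair of net points. Combining this with \eqref{xi} and \eqref{near} proves \eqref{tail}.

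\medskip
\emph{Step 5: conclusion.}
For $M=2\log(n/k)$, the bound $\mathbb P(\chi_1^2>s)\le e^{-s/2}$ gives
\[
N_0^2\le\E N(g)^2\le\frac kn M+\E(\chi_1^2-M)_+\le\frac{2k}n\log\frac{en}k .
\]
Thus $N_0\le C\eps^{1/4}l^{-2}$. The error in \eqref{tail} is $C\eps^{3/4}l^2$, so $N(\bar v)^2=N_0^2+O(\eps)$.

The vectors $v$ and $a$ have disjoint supports, and the average of the largest $k+2m$ squared coordinates is at most the average of the largest $k$. Therefore
\[
N(\bar v)^2\le N(v)^2+\|a\|^2/\kappa^2\le(1+2m/k)N(\bar v)^2 .
\]
Put $\omega=2\eps l+20\eps\log l$. Then $(2m/k)N(\bar v)^2\le\omega+C\eps$, and so
\[
\|a\|^2/\kappa^2-\omega-C\eps\le\{N_0^2-N(v)^2\}_+\le\|a\|^2/\kappa^2+C\eps .
\]
By \eqref{hats} and \eqref{asize}, this means
\[
v^\top Qv-\kappa\omega-C\eps\le\Phi(v)\le v^\top Qv+C\eps .
\]
Also $\lambda_j^*(I)\ge\lambda_j(I)\ge\hat b$ for $j\le L$. The Courant--Fischer formula and \eqref{Qeig} give, for all $I$,
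\begin{equation}\label{final}
|\lambda_j^*(I)-1|\le C\eps\quad(q<j\le L),\qquad
\lambda_q^*(I)\ge1+t_0-\kappa\omega-C\eps\quad(q\ge1).
\end{equation}
When $j_0=q$, the second bound holds because $\lambda_q(I)>\hat b(1+h)\ge1+h/2$.

Any contaminated sample has $n-m$ clean columns. They form an admissible $I'$ in \eqref{minmax}, and every other $I'$ contains a clean $I$. Hence $\tilde\lambda_j$ lies between the smallest and the largest clean value of $\lambda_j^*(I)$, and satisfies \eqref{final} for every contamination.

It follows that $\tilde\delta_j\le C\eps$ for $q<j<L$. Every ratio with $j>q$ is then at least $(1+C/\log l)^{-1}>\tau$. If $q\ge1$, then \eqref{gap} with $C_0$ large gives $\tilde\delta_q\ge2c_\eps/\tau$, while $\tilde\delta_{q+1}\le c_\eps$. The ratio at $q$ is thus at most $\tau$, and $\hat q^{\,C}=q$. \hfill$\Box$

\bigskip
\noindent{\bf Proof of Proposition~\ref{trim}.}
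Let $\hat v$ be the top unit eigenvector of $W$, and let $J$ index its $2m$ largest coordinates in absolute value. By (A3), $\hat v$ is uniform on the sphere. Hence $\|\hat v_J\|^2$ converges to
\[
\beta_\eps=\E[Z^2\mathbf 1\{|Z|>z_\eps\}]\sim4\eps l,
\]
where $Z$ is standard normal and $\mathbb P(|Z|>z_\eps)=2\eps$.

Put $a=\hat v_J/\|\hat v_J\|$. Given $\hat v$, the other eigenvectors are Haar distributed in $\hat v^\perp$. For $b<x<d$ we therefore have, in probability,
\[
a^\top(W-x)^{-1}a\to\frac{\beta_\eps}{d-x}+(1-\beta_\eps)\St(x)\ge\frac{\beta_\eps}{d-b}-\frac1\kappa>0 .
\]
By (F1), w.h.p.\ the compression of $W$ to $a^\perp$ has no eigenvalue above $x$. This space contains $\R^I$ for the complement $I$ of $J$. Let $x\downarrow b$. \hfill$\Box$

\bigskip
\noindent{\bf Proof of Theorem~\ref{appl}.}
We may take $\sigma^2=1$ and $\Sigma_2=\mathbf I_p$. In the population model put $\mathbf S_2=\mathbf I_p$. The nonzero eigenvalues of $W$ are those of $\mathbf S_2^{-1}\mathbf S_1$, where $\mathbf S_1=\Sigma^{1/2}ZZ^\top\Sigma^{1/2}/n$ and $Z$ is standard Gaussian. Condition (A3) is clear. Condition (A2) follows from (F3) and \eqref{dens}, because the spikes give a perturbation of rank $o(n)$.

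Given $\mathbf S_2$, the matrix $W$ has the law of $Z^\top\Omega Z/n$, where $\Omega$ is diagonal with the eigenvalues of $\mathbf S_2^{-1/2}\Sigma\mathbf S_2^{-1/2}$. The eigenvalues of $W$ are thus stochastically increasing in $\Sigma$.

Let $E$ be the span of the spike directions. Fix $b<x<x'<\varphi(\lambda)$ and put $M=\mathbf S_1-x\mathbf S_2$. By (F3), $M$ is w.h.p.\ negative definite on $E^\perp$. This gives $\hat\lambda_{q+1}<x$.

For the lower bound on $\hat\lambda_q$ we may assume that all spikes equal $\lambda$. Outside an event of exponentially small probability, $\|\mathbf S_1\|$, $\|\mathbf S_2\|$ and $\|\mathbf S_2^{-1}\|$ are bounded. For unit $u\in E$, the restriction of $(\mathbf S_1,\mathbf S_2)$ to $E^\perp\oplus\R u$ is a one-spike model of dimension $p-q+1\sim cn$. Where those norms are bounded, its largest eigenvalue is a $Cn^{-1/2}$-Lipschitz function of the Gaussian entries. By Lipschitz extension, concentration and (F4), it exceeds $x'$ with probability at least $1-Ce^{-c'n}$. In that case $w^\top Mw\ge c'$ for some unit $w\in E^\perp\oplus\R u$.

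A net of fixed mesh on the unit sphere of $E$ has $e^{o(n)}$ points, and $\|M\|\le C$. So w.h.p.\ the form $M$ takes a positive value on $E^\perp\oplus\R u$ for every unit $u\in E$. Its Schur complement on $E$ is then positive definite, and $\hat\lambda_q>x$ by (F1). Since $x\in(b,\varphi(\lambda))$ is arbitrary, (A1) follows.

The first identity in \eqref{conv} is algebra. For the second, the Stieltjes transform $g$ of $F_y$ at a point $w$ near zero is the solution near $1/(1-y)$ of
\[
w=-1/g+1/(1+yg).
\]
For large $\lambda$ take $g=\lambda/\{(1-y)\lambda-1\}$. Then
\[
w=\frac{(1-y)\lambda-1}{\lambda(\lambda-1)},\qquad \frac1w+cg=\varphi(\lambda).
\]
By \eqref{MP}, $\St(\varphi(\lambda))=-w$. This identity extends analytically to all $\lambda>U$. Letting $\lambda\downarrow U$ gives $\kappa$. \hfill$\Box$

\bigskip
\noindent{\bf Proof of Theorem~\ref{opt}.}
By \eqref{conv}, $d-b\sim\kappa(\lambda-U)^2/\{U(U-1)\}$ as $\lambda\downarrow U$. Part (i) therefore follows from Theorems~\ref{main} and~\ref{appl}, which apply along every sequence of parameters.

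For (ii), fix $\alpha\in(0,1/2)$. Constants may now depend on $\alpha$. It suffices to prove failure for one spike $\lambda>U$ such that $d=\varphi(\lambda)$ satisfies
\begin{equation}\label{target}
d-b\sim2(1-\alpha)^5\kappa\eps l .
\end{equation}
We alter fewer than $2m$ columns of a spiked sample, and show that the result avoids any given event that is exponentially unlikely without the spike. The argument draws on three known ideas: continuity of spherical integrals (Ma\"ida, 2007), the second moment method for spiked models (see Perry et al., 2018), and the blowing-up lemma (see Marton, 1986).

\medskip
\emph{Step 1: the two laws.}
Let $P_0$ be the law of $X$ when all covariance matrices are the identity. Let $\Sigma=\mathbf I_p+(\lambda-1)uu^\top$ with $u$ uniform on the sphere, and let $P_1$ be the resulting mixture law of $X$. In the Fisher model we take $(\Sigma_1,\Sigma_2)=(\mathbf I_p,\Sigma^{-1})$. Both laws are invariant under left and right orthogonal multiplication.

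Write $X=[Y,x]$, where $x$ is the last column. Let $f(x\mid Y)$ be its conditional density under $P_0$. We also write $P_0$ for the marginal law of $Y$. We need two properties.

\smallskip
(P1) Suppose $\|Y\|,\|Y'\|\le(\sqrt b+2)\sqrt n$ and $\|Y-Y'\|\le\eta\sqrt n$. Replacing $Y$ by $Y'$ changes $\log(dP_1/dP_0)([Y,x])$ and $\log f(x\mid Y)$ by at most $Cn\eta$, uniformly in $x$.

(P2) If the sets $K_n$ are compact and $\liminf P_0(K_n)>0$, then $P_0\{d_H(X,K_n)>\eta n\}$ is exponentially small for every $\eta>0$.

\smallskip
In the population model $f$ does not depend on $Y$, and
\[
dP_1/dP_0\propto\E_u\exp\{(1-\lambda^{-1})\|X^\top u\|^2/2\}.
\]
This gives (P1), and (P2) is the bounded differences inequality.

In the Fisher model, integrating out the Wishart matrix $\mathbf S_2$ shows that, given $u$, the density of $X$ is proportional to $\det(\Sigma+XX^\top/T)^{-(n+T)/2}$. Hence, with constants free of $X$,
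\begin{align*}
dP_1/dP_0&\propto\E_u\{1+(\lambda-1)u^\top(\mathbf I_p+XX^\top/T)^{-1}u\}^{-(n+T)/2},\\
f(x\mid Y)&\propto\det(\mathbf I_p+YY^\top/T)^{-1/2}\{1+x^\top(T\mathbf I_p+YY^\top)^{-1}x\}^{-(n+T)/2}.
\end{align*}
Replacing $Y$ by $Y'$ changes each positive definite matrix here by a factor $1+O(\eta)$ in the semidefinite order. This proves (P1).

For (P2), the columns are independent given $\mathbf S_2$, so $d_H(X,K_n)/n$ concentrates exponentially about its conditional mean. Couple the columns maximally and use Pinsker's inequality. This shows that the conditional mean is $C$-Lipschitz in the Frobenius norm of $\mathbf S_2$ where $\|\mathbf S_2\|$ and $\|\mathbf S_2^{-1}\|$ are bounded. Outside an exponentially unlikely set it is thus $Cn^{-1/2}$-Lipschitz in the reference sample. So $d_H(X,K_n)/n$ concentrates exponentially about a deterministic number. That number tends to zero because $\liminf P_0(K_n)>0$.

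\medskip
\emph{Step 2: a normal law with a thinned tail.}
Put $\eps'=2(1-\alpha)\eps$ and $A=\sqrt{(1-\alpha)l}$. For $s\ge0$, let $f_s(x)$ be proportional to the distance from $|x|$ to the complement of $(s,s+1)$, normalized to have mean one under $N(0,1)$. Let $\nu$ have density
\[
1+\eps'(f_0-f_A)
\]
relative to $N(0,1)$. Since $\sup f_A\le Ce^{(A+1)^2/2}=\eps^{-(1-\alpha)/2+o(1)}$, this density lies in $[1/2,3/2]$. The law $\nu$ is symmetric and has total variation distance $\eps'$ from $N(0,1)$. Its variance is $1-\beta$, where
\[
\beta\sim\eps'A^2=2(1-\alpha)^2\eps l .
\]

Let $\nu_0=N(0,1-\beta)$. The chi-squared divergence of $N(0,1)$ from $\nu_0$ is $(1-\beta)/\sqrt{1-2\beta}-1=O(\beta^2)$, and their density ratio is at most $2$ on $[-A-1,A+1]$. Hence
\begin{equation}\label{chi}
\chi:=\int\Big(\frac{d\nu}{d\nu_0}-1\Big)^2d\nu_0\le C(\beta^2+\eps^2\sup f_A)\le\eps^{(3+\alpha)/2+o(1)}.
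\end{equation}

\medskip
\emph{Step 3: a spectral measure.}
Put $\beta'=(1-\alpha)\beta$ and
\[
t=\frac{\alpha\kappa\beta'}{1-\beta'},\qquad d=b+\frac{t(1-\alpha)^2}\alpha .
\]
This $d$ satisfies \eqref{target} and determines $\lambda$. Let $\mu_0$ be the image under $s\mapsto b+t(s-2)$ of the probability measure
\[
\frac{\sqrt{(4-s^2)_+}}{2\pi(1+\alpha^{-2}-s/\alpha)}\,ds+(1-\alpha^2)\,\delta_{\alpha+1/\alpha}.
\]
This is a rank-one perturbation of the semicircle law on $[-2,2]$. Let $g=g(z)$ be the Stieltjes transform of the semicircle law at $2+(z-b)/t$, so that $|g|\le1$. Stieltjes inversion shows that $\mu_0$ has transform
\[
\St_0(z)=\frac1t\,\frac{g}{1+g/\alpha}.
\]
By \eqref{dens}, the density $d\mu_0/d\mu$ on $[0,b]$ is continuous, vanishes below $b-4t$, and is at most $C\beta^{-3/2}$.

Let $\mu_1=(1-\alpha)\mu_0+\alpha\mu$, with transform $\St_1$, and put
\[
D=\beta\St_1+(1-\beta)\St=\beta'\St_0+(1-\beta')\St .
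\]
The choice of $t$ gives the identity
\begin{equation}\label{Did}
\frac{D(z)}{1-\beta'}=\St(z)-\St(b)-\frac1{\kappa(1+g/\alpha)}.
\end{equation}
We claim that
\begin{equation}\label{D}
|D|\ge c'|\St|\ \text{ for }\im z>0,\qquad D>0\ \text{ on }(b,d),\qquad D<0\ \text{ on }(0,b_-)\text{ if }c<1 .
\end{equation}

The last term in \eqref{Did} is bounded away from zero, and $\St$ is continuous at $b$. So the first claim holds in a neighbourhood of $b$ that does not depend on $\eps$. Equation \eqref{MP} gives $|\St(z)|\ge c'/(1+|z|)$, because its integral is bounded when $|\St|$ is small. Outside that neighbourhood we thus have $|\St_0|\le2/|z-b|\le C|\St|$, and so $|D-\St|\le|\St|/2$. This completes the first claim.

If $c<1$, then $\St(0+)=-\infty$ and $\St$ has no zero on $(0,b_-)$. The same estimate then gives the third claim. On $(b,d)$ we have $g<-\alpha$ and $\St(z)>\St(b)$, so the second follows from \eqref{Did}.

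\medskip
\emph{Step 4: the coupling.}
Draw $X\sim P_1$. By (F3), (F4) and the proof of Theorem~\ref{appl}, $\hat\lambda_1\to d$ and the other nonzero eigenvalues lie in $[b_--o_P(1),b+o_P(1)]$.

Let $\hat v$ be the top unit eigenvector of $W$. Choose a continuous $\phi$ with compact support in $(0,d)$ and $\phi^2=d\mu_0/d\mu$ on $[0,b]$. With an independent random sign $\iota$ and an independent uniform unit vector $e\in\R^n$, put
\[
H=\iota\sqrt{1-\alpha^2}\,\min\Big\{1,\ \frac{2(\hat\lambda_1^{1/2}-\hat\lambda_2^{1/2})}{\sqrt d-\sqrt b}\Big\}\,\hat v+\phi(W)e .
\]
Its spectral measure with respect to $W$ converges in probability to $\mu_0$.

The vector $H$ is bounded. Up to the sign $\iota$, it is uniformly continuous in $X/\sqrt n$ for the operator norm, with a modulus independent of $n$. For the first term this follows from the Davis--Kahan theorem, applied to the symmetric dilation of $X/\sqrt n$. For the second, approximate $s\mapsto\phi(s^2)$ uniformly by linear combinations of the functions $(s-z)^{-1}$, $z\notin\R$, and apply the resolvent identity to the dilation.

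Given $H$, draw a unit vector $v$ with density proportional to
\[
\exp\{n\alpha^{-1}\sqrt{1-\alpha}\;v^\top H\}.
\]
By Laplace's method $v^\top H\to\sqrt{1-\alpha}$, and the part of $v$ orthogonal to $H$ has a uniform direction. The spectral measure of $v$ therefore converges to $\mu_1$.

Let $\mathcal R(X,v)$ be the joint density of $(X,v)$ relative to $P_0$ times the uniform law. For orthogonal $O_1,O_2$,
\begin{equation}\label{inv}
\mathcal R(O_1XO_2,O_2^\top v)=\mathcal R(X,v).
\end{equation}
Thus $v$ is uniform, and $\mathcal R(\cdot,v)$ is the conditional density of $X$ given $v$.

Multiply $v$ by an independent chi variable to obtain $\zeta\sim N(0,\mathbf I_n)$. Put $n'=n-1$. Using fresh randomness, couple the first $n'$ coordinates maximally, one by one, with those of $\zeta'\sim\nu^{\otimes n'}$. W.h.p.\ $\|\zeta'\|<\|\zeta\|$. In that case set
\[
\tilde v=\big(\zeta',\ \sqrt{\|\zeta\|^2-\|\zeta'\|^2}\,\big)/\|\zeta\| ,
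\]
and otherwise set $\tilde v=v$. Then $\tilde v_n^2\to\beta$ in probability.

Let $O$ be the reflection exchanging $v$ and $\tilde v$ (the identity if they coincide), and put $\tilde X=XO=[Y,x]$. The reflection moves only coordinates in which $v$ and $\tilde v$ differ, so
\begin{equation}\label{ham}
d_H(X,\tilde X)\le(\eps'+o_P(1))n .
\end{equation}
By \eqref{inv}, given $(\zeta,\zeta')$ the matrix $\tilde X$ has density $\mathcal R(\cdot,\tilde v)$ relative to $P_0$.

\medskip
\emph{Step 5: the spectrum of $Y$.}
The matrix $\tilde W=\tilde X^\top\tilde X/n$ has the eigenvalues of $W$, and the spectral measure of $\tilde v$ with respect to it converges to $\mu_1$. Write the last basis vector as
\[
e_n=\tilde v_n\tilde v+(1-\tilde v_n^2)^{1/2}e',
\]
with $e'$ a unit vector orthogonal to $\tilde v$. Given $\tilde v$, the law of $\tilde W$ is invariant under rotations fixing $\tilde v$. In the basis $(\tilde v,e')$, the $2\times2$ block of $(\tilde W-z)^{-1}$ therefore converges to $\operatorname{diag}(\St_1(z),\St(z))$, for $z$ off the limiting spectrum.

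In particular $e_n^\top(\tilde W-z)^{-1}e_n\to D(z)$. By (F1), \eqref{D} and interlacing, the $\min(p,n')$ largest eigenvalues of $Y^\top Y/n$ lie in $[b_--o_P(1),b+o_P(1)]$. The outlier has disappeared, and the spectral distribution still converges to $\mu$.

The vector $(\zeta',0)$ lies in the plane of $\tilde v$ and $e'$, and is orthogonal to $e_n$. By Schur's formula, the quadratic form of $(Y^\top Y/n-z)^{-1}$ at $\zeta'/\|\zeta'\|$ equals the determinant of the $2\times2$ block divided by $e_n^\top(\tilde W-z)^{-1}e_n$. So the spectral measure of $\zeta'/\|\zeta'\|$ converges to a law $\mu_2$ with transform $\St_2=\St_1\St/D$. By \eqref{D}, $|\St|$ and $\beta|\St_1|$ are at most $C|D|$. Hence
\[
\im\St_2=\frac{(1-\beta)|\St|^2\im\St_1+\beta|\St_1|^2\im\St}{|D|^2}\le C\im\St_1+C\beta^{-1}\im\St .
\]
Stieltjes inversion gives
\begin{equation}\label{deloc}
\mu_2\le\Lambda\mu\ \text{ on }[0,b],\qquad \Lambda=C\beta^{-3/2}.
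\end{equation}
By \eqref{chi}, $\Lambda\chi\le1/8$ for small $\eps$. This is the point at which the choice $A^2=(1-\alpha)l$ is needed.

\medskip
\emph{Step 6: comparison of $Y$ with a null sample.}
We prove that, for Borel sets $\mathcal B_n$,
\begin{equation}\label{contig}
\limsup n^{-1}\log P_0(\mathcal B_n)<0\quad\Longrightarrow\quad\mathbb P(Y\in\mathcal B_n)\to0 .
\end{equation}
Fix a small $\eta>0$. Below, $o_\eta$ denotes quantities that do not depend on $n$ and tend to zero with $\eta$, for fixed $\eps$.

Cut $[b_-,b]$ into finitely many short intervals, and add $\{0\}$ as a separate piece if $c<1$. Partition $\{1,\dots,n'\}$ into corresponding deterministic blocks $B_j$ of consecutive indices, with $|B_j|/n$ converging to the $\mu$-mass of the $j$-th piece. When $c<1$, the last block consists of the indices above $p$.

Let $D_\eta$ be a deterministic $p\times n'$ diagonal matrix whose entries on $B_j$ equal $\sqrt{nx_j}$, where $x_j$ is the left endpoint of the $j$-th piece. Let $O_1$ and $V$ be the matrices of left and right singular vectors of $Y$. The density \eqref{dens} is positive. So if the intervals are short enough, Step 5 and (F3) show that
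\begin{equation}\label{round}
\|Y-O_1D_\eta V^\top\|\le\eta\sqrt n
\end{equation}
holds w.h.p., both for our $Y$ and under $P_0$.

By \eqref{deloc}, w.h.p.\ $V^\top\zeta'$ belongs to
\[
\mathcal A=\Big\{a\in\R^{n'}:\ \big|\|a\|-\sqrt{n(1-\beta)}\big|\le\eta\sqrt n,\quad
\frac{\|a_{B_j}\|^2}{\|a\|^2}\le\frac{2\Lambda|B_j|}n\ \text{ for all }j\Big\}.
\]
Also w.h.p.\ $\|\tilde v-v(\zeta')\|\le\eta$, where $v(a)=(\sqrt{1-\beta}\,a/\|a\|,\sqrt\beta)$. Let $\mathcal E$ be the intersection of these two events with \eqref{round}.

Define
\[
\bar{\mathcal R}(Y,a)=\int\mathcal R([Y,x],v(a))f(x\mid Y)\,dx,\qquad
\pi(da)=\bar{\mathcal R}(D_\eta,a)\mathbf 1_{\mathcal A}(a)\,\nu_0^{\otimes n'}(da).
\]
The function $\bar{\mathcal R}$ inherits the invariance \eqref{inv}. A rotation within the blocks, acting on the right of $D_\eta$, can be undone by a rotation on the left. So $\pi$ is invariant under rotations within each block.

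By (P1) and the continuity of $H$, on the event \eqref{round},
\begin{equation}\label{cont}
|\log\bar{\mathcal R}(Y,a)-\log\bar{\mathcal R}(D_\eta,V^\top a)|\le no_\eta .
\end{equation}
For each $a$, $\bar{\mathcal R}(\cdot,a)$ is a probability density relative to $P_0$. Integrate it over the event \eqref{round} and over $a\sim\nu_0^{\otimes n'}$. By \eqref{cont}, the total mass of $\pi$ is at most $2e^{no_\eta}$.

Put $\mathcal L(a)=\prod_i(d\nu/d\nu_0)(a_i)$. On $\mathcal E$, replacing $\tilde v$ by $v(\zeta')$ changes $\log\mathcal R$ by at most $no_\eta$. Use \eqref{cont} and substitute $\zeta'=Va$:
\begin{equation}\label{dom}
\mathbb P(Y\in\mathcal B_n,\ \mathcal E)\le e^{no_\eta}\int_{\mathcal B_n}\Psi\,dP_0,\qquad
\Psi(Y)=\int\mathcal L(Va)\,\pi(da).
\end{equation}
By block invariance, $\Psi$ does not depend on the choice of singular vectors. We may therefore take $V$ to be Haar distributed under $P_0$.

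It remains to bound the second moment of $\Psi$. Fix $a,a'\in\mathcal A$, and let $\varrho$ be the cosine of the angle between them. Let $g_1,g_2$ be independent with law $\nu_0^{\otimes n'}$, and let $(u_1,u_2)$ be their Gram--Schmidt frame. Then $(Va,Va')$ has the law of
\[
\big(\|a\|u_1,\ \|a'\|(\varrho u_1+\sqrt{1-\varrho^2}\,u_2)\big).
\]
The event that $\|g_i-\sqrt{n(1-\beta)}\,u_i\|\le\eta\sqrt n$ for $i=1,2$ is independent of the frame, and has probability at least $1/2$. On the ball of radius $3\sqrt n$, the function $\log\mathcal L$ is $C_\eps\sqrt n$-Lipschitz, with $C_\eps$ independent of $n$. Consequently
\begin{align*}
\E\,\mathcal L(Va)\mathcal L(Va')
&\le2e^{no_\eta}\,\E\,\mathcal L(g_1)\mathcal L(\varrho g_1+\sqrt{1-\varrho^2}\,g_2)\\
&\le2e^{no_\eta}(1+\chi\varrho^2)^{n'} .
\end{align*}
The last step uses the Hermite expansion of $d\nu/d\nu_0$, whose odd coefficients vanish by symmetry.

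Under $\pi\otimes\pi$, condition on the norms of all blocks. The directions within the blocks are then independent and uniform. Thus $\varrho$ is sub-Gaussian with variance proxy
\[
\sum_j\frac{\|a_{B_j}\|^2\|a'_{B_j}\|^2}{\|a\|^2\|a'\|^2\,|B_j|}\le\frac{2\Lambda}n .
\]
The conditional mean of $e^{n\chi\varrho^2}$ is at most $(1-4\Lambda\chi)^{-1/2}\le2$. Hence $\int\Psi^2dP_0\le Ce^{no_\eta}$. By \eqref{dom} and the Cauchy--Schwarz inequality,
\[
\mathbb P(Y\in\mathcal B_n)\le o(1)+Ce^{no_\eta}P_0(\mathcal B_n)^{1/2}.
\]
Taking $\eta$ small proves \eqref{contig}.

\medskip
\emph{Step 7: conclusion.}
Given an estimator, let $\mathcal C_j$ be the set of $X$ such that $\hat q(X')=j$ whenever $d_H(X,X')\le m$. These sets are complements of analytic sets, hence universally measurable. Any $X\in\mathcal C_0$ and $X'\in\mathcal C_1$ satisfy $d_H(X,X')>2m$.

Suppose that $P_0(\mathcal C_0)$ is bounded away from zero along a subsequence. Choose compact sets $K_n\subset\mathcal C_0$ with the same property. By (P2), the sets
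\[
\mathcal B_n=\{Y:\ d_H([Y,0],K_n)>\alpha\eps n/2+1\}
\]
are exponentially unlikely under $P_0$. By \eqref{contig} and \eqref{ham}, a sample $X\sim P_1$ satisfies w.h.p.
\[
d_H(X,K_n)\le(\eps'+\alpha\eps)n=(2-\alpha)\eps n\le2m .
\]
So $P_1(\mathcal C_1)\to0$ along that subsequence.

We have shown that $\min\{P_0(\mathcal C_0),P_1(\mathcal C_1)\}\to0$. The law $P_1$ is a mixture of one-spike models with $\sigma^2=1$. By \eqref{target} and \eqref{conv}, their spike satisfies $\lambda-U\sim(1-\alpha)^{5/2}\Delta_\eps$. Choosing $\alpha$ with $(1-\alpha)^{5/2}>1-\gamma$ proves (ii). \hfill$\Box$

\end{document}
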